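# Localise the optimism: curvature-free regret in reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for reinforcement learning with generalised linear value functions depend on $\kappa$, the inverse of the smallest slope of the link. This constant is exponential in the parameter norm for the usual links, and infinite for the ReLU. We show that for costs with a convex link, $\kappa$ can be removed from every term of a first-order regret bound, under only realisability and completeness. The method is to apply optimism at each state instead of once per episode. No analysis of $\ell$-GOLF can match this: it suffers exponential regret on two-step problems in the same class. For the full sigmoid link, where some dependence on $\kappa$ is unavoidable, our algorithm pays an additive $\kappa^{1/2+o(1)}$, and the exponent $1/2$ is optimal.

## 1 Introduction

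Over $n$ episodes of a task with optimal expected cost $v^\star$, a first-order guarantee reads
$$R_n\le \sqrt{n v^\star\,\Gamma_n}+\Gamma_n' .$$
Bakhtiari et al. (2025) observed that for generalised linear models (GLMs), analyses based on the eluder dimension hide the curvature constant $\kappa$ in $\Gamma_n$. They localised the dimension so as to move $\kappa$ into $\Gamma'_n$. They carried this out for GLM bandits. For reinforcement learning (RL) they analysed an algorithm, $\ell$-GOLF, in terms of a localised dimension that they did not evaluate for GLMs.

When $v^\star$ is small, however, $\Gamma_n'$ is the dominant term. A bound with $\Gamma'_n\ge\kappa$ says nothing about the first $\kappa$ episodes. We ask whether those episodes are really needed.

The answer depends on where the link is flat. Flatness at low costs turns out to be free, provided that the algorithm is optimistic separately at each state. Only flatness at high costs has a price.

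We make four contributions.

1. *Ratchet dimension.* We introduce a complexity measure that never exceeds the eluder dimension and can be exponentially smaller. It controls the first-order regret of a locally optimistic algorithm, $\ell$-FLOOR, for general Bellman-complete classes (Theorem 1).
2. *Failure of global optimism.* With horizon two, $\ell$-GOLF can have regret of order $\sqrt\kappa$ under the exponential link, and exponential in the dimension $d$ under the ReLU (Theorem 2).
3. *Curvature-free regret.* For every convex Lipschitz link, $\ell$-FLOOR has regret $\tilde O(dH\sqrt{nv^\star}+d^4H^2)$ at horizon $H$. This needs neither self-concordance nor a lower bound on the slope (Theorem 3).
4. *The logistic exponent.* For the sigmoid, the leading term is the same, and we determine the exponential rate of the additive term (Theorem 4 and Proposition 5).

### 1.1 Related work

*Curvature in bandits.* Faury et al. (2020) moved $\kappa$ to an additive term for logistic bandits. Abeille et al. (2021) charged that term to arms that are both poor and uninformative, so the asymmetry between the two tails is already visible in their work. Convex ridge costs are also tractable in bandit convex optimisation (Lattimore, 2021). Ben Yahmed et al. (2026) give another localised eluder dimension, for preference bandits, and retain an additive $\kappa$. In stochastic bandits the regression function is fixed. In RL it is the Bellman backup of a candidate value function, and it moves whenever the candidate does.

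*Curvature in reinforcement learning.* The GLM bound of Wang et al. (2021) scales with $\kappa$ and requires closure under optimistic bonuses. The first-order bound of Wang et al. (2024) uses a global eluder dimension. That dimension is exponential for a single ReLU (Dong et al., 2021; Li et al., 2022). Work on multinomial logistic MDPs, such as Boudart et al. (2026), puts the link on the transition law instead. We know of no earlier curvature-free bound for Bellman-complete GLMs.

*Local and global optimism.* Adding bonuses to regression targets requires strong closure assumptions (Wang et al., 2020). Under plain completeness, the standard remedy is to be optimistic only at the initial state (Zanette et al., 2020; Jin et al., 2021). We keep the confidence sets of that approach. Our action rule is the one Wen and Van Roy (2013) used for deterministic systems. What is new is that this combination removes the dependence on curvature.

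## 2 Background on generalised linear models & loss functions

Let $\varphi$ map state–action pairs into the unit ball of $\mathbb R^d$, let $U$ be an interval, and let $\mu:U\to[0,1]$. For $S\ge1$, write $\mathrm{GLM}(\mu,S)$ for the functions $x\mapsto\mu(\langle\varphi(x),\theta\rangle)$ with $\|\theta\|\le S$ whose scores $\langle\varphi(x),\theta\rangle$ all lie in $U$. The features may depend on the stage. The usual curvature constant is $\kappa=\sup_U 1/\dot\mu$. We replace it with a one-sided condition.

**Assumption 1 (Link).** The link $\mu$ is nondecreasing and $L$-Lipschitz, with $L\ge1$. For some $K\ge1$, we have $\dot\mu(u)\le K\dot\mu(u')$ whenever $u\le u'$ are points of differentiability.

Every convex, nondecreasing Lipschitz link has $K=1$.

**Example 1.** On $U=[-S,0]$, the exponential link $e^u$ and the sigmoid $1/(1+e^{-u})$ have $K=L=1$, while $\kappa\ge e^S$.

**Example 2.** The ReLU, written as $\max\{0,1+u\}$ on $[-S,0]$, has $K=L=1$. For $S>1$ it has $\kappa=\infty$.

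To allow predictions of exactly zero or one, we use a smoothed log-loss:
$$\ell(y,p)=-\tilde y\log\tilde p-(1-\tilde y)\log(1-\tilde p),\qquad \tilde p=\tfrac1{4n}+\big(1-\tfrac1{2n}\big)p ,$$
with $\tilde y$ defined in the same way. Throughout, $n\ge2$.

## 3 Reinforcement learning with bounded costs and the $\ell$-FLOOR algorithm

Consider an episodic MDP with horizon $H$ and a finite action set, whose size plays no role. In episode $t$, the initial state $S^t_1$ may depend arbitrarily on the past. At stage $h$ the learner takes action $A_h^t$, and then observes a possibly random cost $C^t_h$ and the next state $S^t_{h+1}$. Write $X_h^t=(S_h^t,A_h^t)$. If the learner plays policies $\pi^1,\dots,\pi^n$, its regret and the optimal total cost are
$$R_n=\sum_{t=1}^n\big(v_1^{\pi^t}(S^t_1)-v_1^\star(S^t_1)\big),\qquad V_n=\sum_{t=1}^n v_1^\star(S_1^t).$$

For a tuple $f=(f_1,\dots,f_H)$ of $[0,1]$-valued functions, put $f_{H+1}=0$ and $f_h^\wedge(s)=\min_a f_h(s,a)$. The Bellman operator is
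$$(\mathcal Tf)_h(x)=\mathbb E\big[1\wedge\big(C_h+f^\wedge_{h+1}(S_{h+1})\big)\mid X_h=x\big].$$
The learner is given two classes $\mathcal F,\mathcal G$ of such tuples, compact in the uniform norm, with stage-$h$ slices $\mathcal F_h,\mathcal G_h$.

**Assumption 2 (Bounded costs).** From any stage and state–action pair, under any policy, the remaining costs are almost surely nonnegative and total at most one.

**Assumption 3 (Realisability and generalised completeness).** The optimal action-value function $q^\star$ lies in $\mathcal F$, and $\mathcal T\mathcal F\subset\mathcal G$.

> **Algorithm 1: $\ell$-FLOOR.** Input: $\mathcal F$, $\mathcal G$ and a width $\beta$. Set $\mathcal F^0=\mathcal F$. In episode $t$:
>
> 1. Let $\mathcal L_h^{t-1}(u,p)=\sum_{i<t}\ell\big(1\wedge(C_h^i+u^\wedge(S^i_{h+1})),\,p(X_h^i)\big)$ and
> $$\mathcal F^t=\Big\{f\in\mathcal F^{t-1}:\ \mathcal L^{t-1}_h(f_{h+1},f_h)\le\inf_{g\in\mathcal G_h}\mathcal L_h^{t-1}(f_{h+1},g)+\beta\ \text{ for all }h\Big\}.$$
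> 2. Form the floor $\underline q^t_h(x)=\min_{f\in\mathcal F^t}f_h(x)$.
> 3. At each stage $h$, play $A^t_h\in\arg\min_a\underline q_h^t(S_h^t,a)$.

By comparison, $\ell$-GOLF selects one $f\in\mathcal F^t$ minimising $f_1^\wedge(S^t_1)$ and follows its greedy policy for the whole episode. The floor need not belong to $\mathcal F$. It is never used as a regression target, so no further closure assumption is needed.

**Example 3.** Suppose $S_{h+1}=P_hS_h+Q_hA_h+\xi_h$ on bounded state sets, with unknown matrices and independent noise of unknown law. Let the only cost be a terminal one, $\exp(\langle w,S_H\rangle+b)$. The backup of $\exp(\langle p,s\rangle+\langle r,a\rangle+c)$ is
$$\exp\big(\langle P_h^\top p,s\rangle+\langle Q_h^\top p,a\rangle+c'\big),\qquad c'=c+\min_{a'}\langle r,a'\rangle+\log\mathbb Ee^{\langle p,\xi_h\rangle}.$$
So backups of exponential-link models are again exponential-link models. Without noise the same holds for any nondecreasing link, including the shortfall cost $\max\{0,\langle w,S_H\rangle+b\}$.

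## 4 The ratchet dimension & first-order regret bounds

**Definition (Ratchet dimension).** Let $\mathcal P$ be a set of pairs of real functions. A sequence $(x_t,f_t,g_t)_{t\le k}$ with $(f_t,g_t)\in\mathcal P$ is an *$\varepsilon$-ratchet sequence* if, for every $t\le k$,
$$\sum_{i<t}\big(f_t(x_i)-g_t(x_i)\big)^2\le\varepsilon^2\qquad\text{and}\qquad g_t(x_i)>f_i(x_i)+\varepsilon\ \text{ for all } i\le t .$$
The *ratchet dimension* $\operatorname{rdim}(\varepsilon;\mathcal P)$ is the greatest length of an $\omega$-ratchet sequence, over all $\omega\ge\varepsilon$.

Imposing the second condition only at $i=t$ already gives an eluder sequence in the sense of Russo and Van Roy (2013). The ratchet dimension is therefore at most the eluder dimension.

The additional constraints come from local optimism. Regret is charged at $x_i$ only when the floor lies below the backups of *all* surviving candidates there. The confidence sets are nested, so every later backup also lies above that old value of the floor.

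**Theorem 1 (Regret of $\ell$-FLOOR).** *Let Assumptions 2 and 3 hold and fix $\delta\in(0,1)$. Let $\mathcal N$ bound the uniform $n^{-2}$-covering numbers of all the $\mathcal F_h$ and $\mathcal G_h$. Put*
$$D=1\vee\max_h\operatorname{rdim}\big(1/n;\{(f_h,(\mathcal Tf)_h):f\in\mathcal F\}\big),\qquad J=\lceil\log_2n\rceil .$$
*There are universal constants $C_0,C$ such that $\ell$-FLOOR with $\beta=C_0\log(\mathcal NHn/\delta)$ satisfies, with probability at least $1-\delta$,*
$$R_n\le CHJ^2\sqrt{D\beta V_n}+CH^2J^4D^3\beta .$$

The proof is in Appendices A and B.

### 4.1 Why local optimism matters: a lower bound for $\ell$-GOLF

**Theorem 2.** *Run $\ell$-GOLF with the squared loss, the Poisson loss, or the log-loss (smoothed or not). Use any widths $\beta_t\ge1$, and break ties between actions by lowest index. In each case below there are a deterministic MDP with $H=2$ and finite classes with slices in $\mathrm{GLM}(\mu,S)$, satisfying Assumptions 2 and 3, for which the stated bound holds.*

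1. *For either link in Example 1, any $S\ge8$ and some $d=O(S^3)$,*
$$R_n\ge\tfrac14\min\{n,\lfloor e^{S/2}/15\rfloor\}.$$
2. *For the ReLU, $S=4$ and any $d\ge4$,*
$$R_n\ge\tfrac14\min\{n,\lfloor e^{(d-2)/32}\rfloor\}.$$

In the construction (Appendix E), each candidate leads the learner to a state where one action would expose all the other false candidates. The candidate being followed sees no advantage in that action, so it is never tried.

### 4.2 Regret upper bound for generalised linear models

In this subsection and the next, $\ell$-FLOOR uses $\mathcal N=(1+4SLn^2)^d$.

**Theorem 3 (Curvature-free regret).** *Let Assumptions 1–3 hold, with $\mathcal F_h\cup\mathcal G_h\subset\mathrm{GLM}(\mu,S)$ for all $h$. Put $\lambda=\log(2KSLdHn/\delta)$. Then $D\le CK^2d\lambda$, and with probability at least $1-\delta$,*
$$R_n\le CK\,dH\lambda^3\sqrt{V_n}+CK^6d^4H^2\lambda^8 .$$
*In particular, for every convex link, $R_n=\tilde O(dH\sqrt{V_n}+d^4H^2)$, with $S$ and $L$ entering only through logarithms.*

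The proof is in Appendix C. On the instances of Theorem 2, we have $V_n=O(1)$ throughout the range of $n$ in which the lower bound is linear. There $\ell$-FLOOR has regret polynomial in $d$ and $\log n$, an exponential improvement over $\ell$-GOLF.

### 4.3 The logistic setting

The sigmoid is concave at positive scores, and $K$ then grows exponentially with the largest score. A finer analysis of the same algorithm confines this growth to the additive term and caps its exponent.

**Theorem 4.** *Let $\mu$ be the sigmoid on $U=[-S,S_+]$, where $0\le S_+\le S$. Let Assumptions 2 and 3 hold, with $\mathcal F_h\cup\mathcal G_h\subset\mathrm{GLM}(\mu,S)$ for all $h$. Put $\lambda=\log(2SdHn/\delta)$. With probability at least $1-\delta$,*
$$R_n\le CdH\lambda^3\sqrt{V_n}+Cd^5H^3\lambda^{10}\min\Big\{e^{S_+},\ \inf_{\gamma>0}(Cd\lambda)^{1/\gamma^2}e^{(1/2+\gamma)S}\Big\}.$$

**Proposition 5.** *Let $T=\min\{S_+,S/2\}\ge4$. In the setting of Theorem 4, with $H=1$ and some $d=O(T^3)$, every algorithm has an instance with*
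$$\mathbb ER_n\ge\tfrac14\min\{n,\lfloor e^T/36\rfloor\}.$$

The proofs are in Appendices D and E. Proposition 5 is a quantitative form of the construction of Dong et al. (2019), which Bakhtiari et al. (2025) also use.

The infimum in Theorem 4 is at most $\exp\big(S/2+2S^{2/3}\log^{1/3}(Cd\lambda)\big)$. So when $\log(dH\lambda)=o(S)$, the best possible additive term is
$$\exp\big(\min\{S_+,S/2\}+o(S)\big).$$
For $S_+=S$ this is $\kappa^{1/2+o(1)}$. At $H=1$, the leading term matches the lower bound of Abeille et al. (2021) up to logarithms.

## 5 Conclusion

For Bellman-complete GLMs with convex cost links, curvature is not a statistical obstacle. It is an obstacle for $\ell$-GOLF, and acting on the floor of the confidence set removes it. For the sigmoid, only the high-cost tail matters, and it costs at most $\kappa^{1/2+o(1)}$.

We do not claim that the powers of $H$, or of $d$ in the additive terms, are optimal. We also do not know whether the logistic additive term can be reduced to $\mathrm{poly}(d,H,S)\sqrt\kappa$. Like $\ell$-GOLF, the algorithm is not computationally efficient in general.

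## References

- M. Abeille, L. Faury, C. Calauzènes (2021). Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*.
- A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, C. Szepesvári (2025). Eluder dimension: localise it! *NeurIPS*; corrected version, arXiv:2601.09825.
- A. Ben Yahmed, M. Abeille, C. Calauzènes (2026). On the complexity of preference-based bandits. arXiv:2609.39351.
- P. Boudart, P. Gaillard, A. Rudi (2026). Minimax optimal variance-aware regret bounds for multinomial logistic MDPs. arXiv:2605.19768.
- K. Dong, J. Yang, T. Ma (2021). Provable model-based nonlinear bandit and reinforcement learning: shelve optimism, embrace virtual curvature. *NeurIPS*.
- S. Dong, T. Ma, B. Van Roy (2019). On the performance of Thompson sampling on logistic bandits. *COLT*.
- S. Du, S. Kakade, R. Wang, L. Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
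- P. Erdős, G. Szekeres (1935). A combinatorial problem in geometry. *Compositio Mathematica*.
- L. Faury, M. Abeille, C. Calauzènes, O. Fercoq (2020). Improved optimistic algorithms for logistic bandits. *ICML*.
- D. Foster, A. Krishnamurthy (2021). Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. *NeurIPS*.
- C. Jin, Q. Liu, S. Miryoosefi (2021). Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.
- T. Lattimore (2021). Minimax regret for bandit convex optimisation of ridge functions. arXiv:2106.00444.
- G. Li, P. Kamath, D. Foster, N. Srebro (2022). Understanding the eluder dimension. *NeurIPS*.
- D. Russo, B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- K. Wang, N. Kallus, W. Sun (2024). The central role of the loss function in reinforcement learning. arXiv:2409.12799.
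- R. Wang, R. Salakhutdinov, L. Yang (2020). Reinforcement learning with general value function approximation: provably efficient approach via bounded eluder dimension. *NeurIPS*.
- Y. Wang, R. Wang, S. Du, A. Krishnamurthy (2021). Optimism in reinforcement learning with generalized linear function approximation. *ICLR*.
- Z. Wen, B. Van Roy (2013). Efficient exploration and value function generalization in deterministic systems. *NeurIPS*.
- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill (2020). Learning near optimal policies with low inherent Bellman error. *ICML*.

# Appendices

Throughout, $a\lesssim b$ means $a\le Cb$ for a universal constant $C$. We take $C_0$ large enough that $\beta\ge1$.

## A Concentration

For $p,m\in[0,1]$, define
$$\sigma(m)=\min\{m,1-m\},\qquad \rho(p,m)=\frac{(p-m)^2}{|p-m|+\sigma(m)+1/n}.$$
Along the trajectory, define
$$w_h^t=\min_{f\in\mathcal F^t}(\mathcal Tf)_h(X_h^t),\qquad e^t_h=\big(w_h^t-\underline q^t_h(X_h^t)\big)_+,\qquad Z^t_h(f)=\big(f_h(X_h^t)-\underline q_h^t(X_h^t)\big)_+ .$$
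If $\mathcal F^t$ is empty, set $\underline q^t=0$ and $w^t_h=0$. Let $\mathbb E_t$ condition on the history up to $S_1^t$, and let $\mathbb E_{t,h}$ condition on the history up to $X_h^t$.

**Lemma 6.** *With probability at least $1-\delta$, the following hold for all $t\le n$ and $h\le H$.*

(a) *We have $q^\star\in\mathcal F^t$, and every $f\in\mathcal F^t$ satisfies*
$$\sum_{i<t}\rho\big(f_h(X_h^i),(\mathcal Tf)_h(X_h^i)\big)\le32\beta.$$

(b) *We have*
$$\sum_{i\le n}\mathbb E_ie_h^i\lesssim\sum_{i\le n}e^i_h+\beta,\qquad \sum_{i\le n}q^\star_h(X_h^i)\lesssim\sum_{i\le n}\mathbb E_iq_h^\star(X_h^i)+\beta.$$

(c) *If $h<H$, every $f\in\mathcal F$ satisfies*
$$\sum_{i<t}\mathbb E_{i,h}Z^i_{h+1}(f)\le(1+1/H)\sum_{i<t}Z^i_{h+1}(f)+CH\beta.$$

*Proof.* We use the standard exponential-moment bound for the log-loss (see Foster and Krishnamurthy, 2021). If $Y\in[0,1]$ has mean $m$, the weighted AM–GM inequality gives
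$$\mathbb E\,e^{-(\ell(Y,p)-\ell(Y,m))/2}\le\sqrt{\tilde p\tilde m}+\sqrt{(1-\tilde p)(1-\tilde m)}\le e^{-\rho(p,m)/32}.$$
For the second inequality, assume by symmetry that $m\le1/2$. The middle expression is at most $1-\frac12(\sqrt{\tilde p}-\sqrt{\tilde m})^2$, and
$$(\sqrt{\tilde p}-\sqrt{\tilde m})^2\ge\frac{(\tilde p-\tilde m)^2}{2(\tilde p+\tilde m)}\ge\frac{\rho(p,m)}{16}.$$

Apply Ville's inequality, with a union bound over $h$ and over $n^{-2}$-covers of $\mathcal F_{h+1}$ and $\mathcal F_h\cup\mathcal G_h$. The loss is $O(n)$-Lipschitz, while $\rho$ and $\mathcal T$ are $O(1)$-Lipschitz. Passing from the covers to the full classes therefore changes each sum by $O(1)$. For large enough $C_0$, with probability at least $1-\delta/2$,
$$\frac1{16}\sum_{i<t}\rho\big(p(X_h^i),(\mathcal Tf)_h(X_h^i)\big)\le\mathcal L_h^{t-1}(f_{h+1},p)-\mathcal L_h^{t-1}(f_{h+1},(\mathcal Tf)_h)+\beta$$
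for all $t$, $h$, $f\in\mathcal F$ and $p\in\mathcal F_h\cup\mathcal G_h$. Taking $f=q^\star=\mathcal Tq^\star$ shows that $q^\star$ is never removed. Taking $f\in\mathcal F^t$ and $p=f_h$, and using $(\mathcal Tf)_h\in\mathcal G_h$, gives the rest of (a).

Next, let $Z_i\in[0,1]$ be adapted, with conditional means $m_i$, and let $\eta\in(0,1]$. The processes
$$\exp\sum_i\big((1-e^{-\eta})m_i-\eta Z_i\big)\qquad\text{and}\qquad\exp\sum_i\big(Z_i-(e-1)m_i\big)$$
are supermartingales. Also $\eta/(1-e^{-\eta})\le1+\eta$. Hence each of
$$\sum_i m_i\le(1+\eta)\Big(\sum_i Z_i+x/\eta\Big),\qquad\sum_i Z_i\le2\sum_i m_i+x$$
holds at all times with probability at least $1-e^{-x}$. Use $\eta=1$ for (b). For (c), use $\eta=1/H$ and a cover of $\mathcal F_{h+1}$. A union bound with $x\lesssim\beta$ completes the proof. ∎

The upper-bound arguments below all take place on this event.

## B Proof of the general regret bound, Theorem 1

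Put
$$E=\sum_{t,h}e_h^t,\qquad W=\max_h\sum_tw_h^t,\qquad M=E+H\sqrt{\beta V_n}+H^2\beta .$$
The confidence sets are nested and $\mathcal T$ is monotone, so
$$(\mathcal T\underline q^i)_h(X_h^i)\le w_h^i\le(\mathcal Tf)_h(X^i_h)\qquad\text{for all }f\in\mathcal F^t\text{ and }i\le t. \tag{1}$$

### B.1 Regret decomposition

**Lemma 7.** *We have $R_n\lesssim E+H\beta\le M$ and $W\lesssim V_n+E+H\beta$.*

*Proof.* Since $\underline q^t\le q^\star$, Assumption 2 shows that the truncation in $\mathcal T\underline q^t$ is inactive. The policy is greedy for $\underline q^t$. Telescoping and (1) give
$$v_1^{\pi^t}(S_1^t)-v_1^\star(S_1^t)\le v_1^{\pi^t}(S_1^t)-\underline q^t_1(X_1^t)=\mathbb E_t\sum_h\big(\mathcal T\underline q^t-\underline q^t\big)_h(X_h^t)\le\mathbb E_t\sum_he_h^t .$$
The first claim follows from Lemma 6(b).

Next, $w_h^t\le q_h^\star(X_h^t)$. As costs are nonnegative, $\mathbb E_tq^\star_h(X_h^t)\le v_1^{\pi^t}(S_1^t)$. Lemma 6(b) then gives $W\lesssim V_n+R_n+\beta$. ∎

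### B.2 Surviving backups stay close to the lowest backup

Fix $f\in\mathcal F^t$, write $g=\mathcal Tf$, and let $I\subset\{1,\dots,t-1\}$. By Cauchy–Schwarz and Lemma 6(a), the sum $b=\sum_{i\in I}|f_h-g_h|(X_h^i)$ satisfies
$$b^2\le32\beta\Big(b+\sum_{i\in I}\sigma(g_h(X_h^i))+1\Big).$$
Hence
$$\sum_{i\in I}|f_h-g_h|(X_h^i)\lesssim\beta+\Big(\beta\sum_{i\in I}\sigma\big(g_h(X_h^i)\big)\Big)^{1/2}. \tag{2}$$

**Lemma 8.** *For all $t$, $h$ and $f\in\mathcal F^t$,*
$$\sum_{i<t}\big((\mathcal Tf)_h(X_h^i)-w_h^i\big)\lesssim M,$$
*and every summand is nonnegative.*

*Proof.* Define
$$a_h=\sum_{i<t}(\mathcal Tf-\mathcal T\underline q^i)_h(X_h^i),\qquad b_h=\sum_{i<t}|f_h-(\mathcal Tf)_h|(X_h^i),\qquad a=\max_ha_h .$$
By (1), it suffices to show $a\lesssim M$.

For $i<t$ we have $f\ge\underline q^i$, and $A^i_{h+1}$ minimises $\underline q^i_{h+1}(S_{h+1}^i,\cdot)$. Therefore
$$(\mathcal Tf-\mathcal T\underline q^i)_h(X_h^i)\le\mathbb E_{i,h}Z^i_{h+1}(f).$$
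Now split
$$f-\underline q^i=(f-\mathcal Tf)+(\mathcal Tf-\mathcal T\underline q^i)+(\mathcal T\underline q^i-\underline q^i).$$
By (1), the last term is at most $e^i_{h+1}$ at $X^i_{h+1}$. Lemma 6(c) gives
$$a_h\le(1+1/H)\Big(b_{h+1}+a_{h+1}+\sum_ie^i_{h+1}\Big)+CH\beta,\qquad a_H=0 .$$
Unrolling, $a\lesssim\sum_hb_h+E+H^2\beta$.

By (1), $\sum_{i<t}(\mathcal Tf)_h(X_h^i)\le a+W$. So (2) gives $b_h\lesssim\beta+\sqrt{\beta(a+W)}$, and
$$a\lesssim E+H^2\beta+H\sqrt{\beta a}+H\sqrt{\beta W}.$$
Substituting Lemma 7 and applying Young's inequality gives $a\lesssim M$. ∎

### B.3 Errors of small relative size

Fix $h$. For each $t$, choose $f^t\in\mathcal F^t$ attaining $\underline q_h^t(X_h^t)$, and abbreviate
$$x_t=X_h^t,\quad f_t=f_h^t,\quad g_t=(\mathcal Tf^t)_h,\quad w_t=w_h^t,\quad e_t=e^t_h,\quad\sigma_t=\sigma(w_t).$$
By (1), whenever $e_i>0$,
$$g_t(x_i)\ge w_i=f_i(x_i)+e_i\qquad\text{for all }t\ge i. \tag{3}$$
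This supplies the second condition in the definition of a ratchet sequence.

Let $\varepsilon$ and $s$ range over the grid $\{2^j/n:0\le j<J\}$. For $\varepsilon<s/12$, call a set $B$ of episodes *$(\varepsilon,s)$-tight* if every $t\in B$ satisfies:

- $e_t>\varepsilon$ and $s<\sigma_t\le2s$;
- $\sum_{i\in B,\,i<t}(f_t-g_t)^2(x_i)\le\varepsilon^2$;
- $g_t(x_i)\le w_i+s/2$ for all $i\in B$ with $i<t$.

By (3), a tight set is an $\varepsilon$-ratchet sequence.

**Lemma 9.** *There is a universal $c\in(0,1/24]$ with the following property. Suppose that all tight sets, at all stages, have at most $k$ elements, where $k\ge1$. Put $\alpha=c/(kHJ^2)$. Call $e_h^t$ large if $e_h^t>\max\{1/n,\alpha\sigma(w_h^t)\}$, and let $E^{\rm large}$ be the sum of the large errors. Then*
$$M\lesssim HJ^2\sqrt{k\beta V_n}+H^2J^4k\beta+E^{\rm large}.$$

*Proof.* Errors of size at most $1/n$ total at most $H$. Divide the remaining errors that are not large into at most $HJ^2$ classes, according to $h$, $e_t\in(\varepsilon,2\varepsilon]$ and $\sigma_t\in(s,2s]$. A nonempty class has $\varepsilon<2\alpha s\le s/12$. Let $N$ be its size, and note that $sN\le W$.

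We adapt the bucketing argument of Russo and Van Roy (2013). Process the class in time order. Put $t$ in the first bucket that remains tight when $t$ is added, and open a new bucket if there is none. A bucket $B$ can refuse $t$ in two ways.

1. *Some $i\in B$ has $g_t(x_i)>w_i+s/2$.* By Lemma 8, this happens for $O(M/s)$ buckets.
2. *No such $i$ exists, but the numbers $z_i=|f_t-g_t|(x_i)$ satisfy $\sum_{i\in B}z_i^2>\varepsilon^2$.* Then $\sigma(g_t(x_i))\le5s/2$ on $B$, and $1/n\le s$. Hence
$$\sum_{i\in B}\rho\big(f_t(x_i),g_t(x_i)\big)\ge\sum_{i\in B}\frac{\min\{z_i,s\}^2}{5s}\ge\frac{\varepsilon^2}{5s}.$$
By Lemma 6(a), this happens for $O(s\beta/\varepsilon^2)$ buckets.

Thus $N\lesssim k(1+M/s+s\beta/\varepsilon^2)$. If the last term is the largest, then $\varepsilon N\lesssim\sqrt{k\beta sN}\le\sqrt{k\beta W}$. Otherwise $\varepsilon N\lesssim k+\alpha kM$. Summing over the classes,
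$$E\le C_1HJ^2\big(k+\alpha kM+\sqrt{k\beta W}\big)+E^{\rm large},$$
where $C_1$ does not depend on $c$. Choose $c\le1/(2C_1)$, so that the term containing $M$ is at most $M/2$. The claim follows from the definition of $M$, Lemma 7 and Young's inequality. ∎

### B.4 Large errors

*Proof of Theorem 1.* Apply Lemma 9 with $k=D$. Fix $h$ and $\varepsilon$, and let $I$ be the set of episodes with a large error in $(\varepsilon,2\varepsilon]$. Put $N=|I|$. Then $\sum_{i\in I}\sigma_i\le2\varepsilon N/\alpha$.

For $i<t$, we have $\sigma(g_t(x_i))\le\sigma_i+(g_t(x_i)-w_i)$. So (2) and Lemma 8 give
$$b:=\max_{t\in I}\sum_{i\in I,\,i<t}|f_t-g_t|(x_i)\lesssim\beta+\sqrt{\beta\varepsilon N/\alpha}+\sqrt{\beta M}.$$

Put each $t\in I$, in time order, in the first bucket $B$ with $\sum_{i\in B}|f_t-g_t|(x_i)\le\varepsilon$. At most $1+b/\varepsilon$ buckets are opened. By (3), each is an $\varepsilon$-ratchet sequence. Hence $\varepsilon N\le D(1+b)$, and solving for $\varepsilon N$ gives
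$$\varepsilon N\lesssim D^2\beta/\alpha+D\sqrt{\beta M}.$$
Summing over the $HJ$ classes,
$$E^{\rm large}\lesssim H^2J^3D^3\beta+HJD\sqrt{\beta M}.$$
Substitute this into Lemma 9, solve for $M$, and use $R_n\lesssim M$. ∎

## C The ratchet dimension of generalised linear models, Theorem 3

We use the usual elliptical potential argument in the following form.

**Lemma 10.** *Let $K\ge1$. Suppose that $y_t,\Delta_t\in\mathbb R^d$ satisfy $\|y_t\|\le Y$, $\|\Delta_t\|\le2S$ and*
$$\sum_{i<t}\langle y_i,\Delta_t\rangle^2\le K^2,\qquad\langle y_t,\Delta_t\rangle\ge1\qquad\text{for all }t\le k.$$
*Then $k\lesssim K^2d\log(2+KSY)$.*

*Proof.* Let $G_t=I/(4S^2)+\sum_{i\le t}y_iy_i^\top$. Then $\|\Delta_t\|^2_{G_{t-1}}\le2K^2$, so Cauchy–Schwarz gives $\|y_t\|^2_{G_{t-1}^{-1}}\ge1/(2K^2)$. The matrix determinant lemma and the trace bound on $\det G_k$ yield
$$\big(1+1/(2K^2)\big)^k\le\big(1+4S^2Y^2k/d\big)^d.$$
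Thus $k/d\le3K^2\log(1+4S^2Y^2k/d)$, which implies the claim. ∎

Here and in Appendix D, write $\varphi_i=\varphi(x_i)$. Let $\theta_t$ and $\theta_t+\Delta_t$ be parameters of $f_t$ and $g_t$.

*Proof of Theorem 3.* Take an $\varepsilon$-ratchet sequence with $\varepsilon\ge1/n$, and put $u_i=\langle\varphi_i,\theta_i\rangle$. Since $g_i(x_i)>\mu(u_i)+\varepsilon$, there is $r_i\ge\varepsilon/L$ with
$$\mu(u_i+r_i)=\mu(u_i)+\varepsilon.$$
By the ratchet condition, the score of $g_t$ at $x_i$ exceeds $u_i+r_i$ for every $t\ge i$. In particular, $\langle\varphi_t,\Delta_t\rangle>r_t$.

Now let $i<t$. We have $f_t(x_i)\ge g_t(x_i)-\varepsilon>\mu(u_i)$, so the score of $f_t$ at $x_i$ exceeds $u_i$. If $[a,b]$ is the interval between the scores of $f_t$ and $g_t$ at $x_i$, then $a\ge u_i$ and $b\ge u_i+r_i$. When $a<b$, Assumption 1 gives
$$\frac{\mu(b)-\mu(a)}{b-a}=\int_0^1\dot\mu\big((1-z)a+zb\big)\,dz\ge\frac1K\int_0^1\dot\mu(u_i+zr_i)\,dz=\frac{\varepsilon}{Kr_i}.$$
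With $y_i=\varphi_i/r_i$, this says that
$$|\langle y_i,\Delta_t\rangle|\le K\,|f_t-g_t|(x_i)/\varepsilon,$$
which also holds when $a=b$. Lemma 10 now applies with $Y=Ln$, and gives $D\lesssim K^2d\lambda$.

Covering the parameter sets shows that $\mathcal N=(1+4SLn^2)^d$ is valid. So $\beta\lesssim d\lambda$, and Theorem 1 gives the regret bound. ∎

## D Regret bound for the logistic model, Theorem 4

The sigmoid satisfies $|\ddot\mu|\le\dot\mu$ and $\sigma(\mu)/2\le\dot\mu\le\sigma(\mu)$. Integrating, for any scores $u,u'$ and any $p$ between $\mu(u)$ and $\mu(u')$,
$$\tfrac16\,\sigma(p)\min\{1,|u-u'|\}\le|\mu(u)-\mu(u')|\le\sigma(\mu(u))\big(e^{|u-u'|}-1\big). \tag{4}$$
For the lower bound, integrate over an interval of length $|u-u'|/2$ that starts at $\mu^{-1}(p)$ and stays between $u$ and $u'$.

The exponent $1/2$ comes from the next lemma. Its proof is a minimum-norm-point argument of the kind used in margin bounds.

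**Lemma 11.** *Let $u_0\ge0$, $\|\varphi_t\|\le1$ and $\|\theta_t\|\le S$. Suppose that $\langle\varphi_t,\theta_t\rangle\le u_0$ for all $t\le m$, and that $\langle\varphi_i,\theta_t\rangle\ge u_0+(1/2+\gamma)S$ for all $i<t\le m$. Then $m\le1+\gamma^{-2}$.*

*Proof.* Let $z_t$ be the point of least norm in the convex hull of $\varphi_1,\dots,\varphi_t$, and put $a_t=\|z_t\|^2\le1$. Every $z$ in this hull satisfies $\langle z,z_t\rangle\ge a_t$. Consequently, for $t\ge2$,
$$\|z_{t-1}-z_t\|^2\le a_{t-1}-a_t,\qquad\|z_t-a_t\varphi_t\|^2\le a_t-a_t^2\le\tfrac14 .$$
The second inequality gives $\langle z_t,\theta_t\rangle\le u_0+S/2$. The hypothesis gives $\langle z_{t-1},\theta_t\rangle\ge u_0+(1/2+\gamma)S$. So $\|z_{t-1}-z_t\|\ge\gamma$, and summing the first inequality yields $(m-1)\gamma^2\le1$. ∎

*Proof of Theorem 4.* We use the notation of Appendix B.3. Suppose $e_t>0$. Apply the upper bound in (4) at the scores of $w_t$ and $f_t(x_t)$. Since $g_t(x_t)\ge w_t$, we obtain
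$$\langle\varphi_t,\Delta_t\rangle\ge\log(1+e_t/\sigma_t). \tag{5}$$

*Tight sets are small.* In an $(\varepsilon,s)$-tight set $B$, (5) gives $\langle\varphi_t,\Delta_t\rangle\ge\varepsilon/(4s)$. For $i<t$ in $B$ we have $\sigma(g_t(x_i))\ge s/2$, so (4) gives
$$\tfrac{s}{12}\min\{1,|\langle\varphi_i,\Delta_t\rangle|\}\le|f_t-g_t|(x_i)\le\varepsilon<\tfrac s{12}.$$
The minimum is therefore attained by its second argument, and
$$\sum_{i\in B,\,i<t}\langle\varphi_i,\Delta_t\rangle^2\le144\varepsilon^2/s^2.$$
Lemma 10, with $y_i=4s\varphi_i/\varepsilon$ and $K=48$, bounds $|B|$ by some $k\lesssim d\lambda$. Apply Lemma 9 with this $k$. It remains to bound $E^{\rm large}$.

*Unsaturated pairs are informative.* Fix $h$ and $\varepsilon$. Let $I$ be the set of episodes with a large error in $(\varepsilon,2\varepsilon]$, and let $N=|I|$. We treat two choices together:
$$(\Lambda,m)=(2e^{S_+},\,1)\qquad\text{or}\qquad(\Lambda,m)=\big(2e^{(1/2+\gamma)S},\,\lfloor1+\gamma^{-2}\rfloor\big).$$
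If $\varepsilon<\Lambda/n$, then $\varepsilon N\le\Lambda$. So assume that $\varepsilon/\Lambda\ge1/n$.

Put $u_0=\log(1/\varepsilon)\ge0$. For $t\in I$ we have $f_t(x_t)<1-\varepsilon$, so $\langle\varphi_t,\theta_t\rangle\le u_0$. By (5), we also have $\langle\varphi_t,\Delta_t\rangle\ge\alpha/2$.

Call a pair $i<t$ in $I$ *saturated* if $\langle\varphi_i,\theta_t\rangle>u_0+\log(\Lambda/2)$. No $m+1$ episodes are pairwise saturated. For the first choice this holds because all scores are at most $S_+$. For the second it follows from Lemma 11.

An unsaturated pair has $f_t(x_i)\le1-\varepsilon/\Lambda$, while (3) gives $g_t(x_i)>\varepsilon$. So some $p$ between these two values has $\sigma(p)\ge\varepsilon/\Lambda\ge1/n$. Let $z=|f_t-g_t|(x_i)$. Then $\sigma(g_t(x_i))\le\sigma(p)+z$, and (4) gives
$$\rho\big(f_t(x_i),g_t(x_i)\big)\ge\frac{z^2}{2z+2\sigma(p)}\gtrsim\frac\varepsilon\Lambda\min\{1,\langle\varphi_i,\Delta_t\rangle^2\}. \tag{6}$$

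*Counting.* Let $k'\lesssim d\lambda$ be a positive integer bounding the length in Lemma 10 when $K=1$ and $Y=2/\alpha$. Call an unsaturated pair *heavy* if $|\langle\varphi_i,\Delta_t\rangle|>\alpha/(2\sqrt{k'})$, and *light* otherwise. No $k'+1$ episodes are pairwise light, because they would satisfy the hypotheses of Lemma 10 with $y_i=2\varphi_i/\alpha$.

By (6) and Lemma 6(a), each $t$ forms a heavy pair with at most $q$ earlier episodes, where $q\lesssim\beta\Lambda k'/(\varepsilon\alpha^2)$. Greedy colouring then gives a set $I'\subset I$ with $|I'|\ge N/(q+1)$ and no heavy pair.

Erdős and Szekeres (1935) showed that any two-colouring of the pairs of $\binom{m+k'}{m}$ points contains an $(m+1)$-clique of the first colour or a $(k'+1)$-clique of the second. Every pair in $I'$ is saturated or light, so $|I'|\le\binom{m+k'}m\le(k'+1)^m$. Therefore
$$\varepsilon N\lesssim\beta\Lambda k'(k'+1)^m/\alpha^2 .$$
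Sum over the $HJ$ classes, and use $\alpha^{-1}\lesssim kHJ^2$ and $\beta,k,k'\lesssim d\lambda$. This gives
$$E^{\rm large}\lesssim d^5H^3\lambda^{10}(Cd\lambda)^{m-1}\Lambda .$$
Lemmas 7 and 9 complete the proof. ∎

## E Proofs of the lower bounds

We use the following packing fact (Du et al., 2020, Lemma A.1). For $d'\ge2$ and $\zeta\in(0,1)$, there are $\lfloor e^{d'\zeta^2/8}\rfloor$ unit vectors in $\mathbb R^{d'}$ whose pairwise inner products are at most $\zeta$ in absolute value.

### E.1 Proof of Theorem 2

*Parameters.* Put $\zeta=2/S$ and $u=1-S/2$.

- In case 1, take $\eta=1/2$, $N=\lceil e^{S/2}\rceil$ and $d=\lceil2S^3\rceil+2$.
- In case 2, take $\eta=1/(8n)$ and $N=\lfloor e^{(d-2)/32}\rfloor$.

In both cases $\mu(0)\ge1/2$, and $\mu$ is strictly increasing on $[u,u+2\eta]$. Put $\tau=\mu(u+2\eta)\le1/4$. Then $\tau\le e^{2-S/2}$ in case 1, and $\tau=1/(4n)$ in case 2.

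Choose unit vectors $z_1,\dots,z_N\in\mathbb R^{d-1}$ with $|\langle z_j,z_k\rangle|\le\zeta$ for $j\ne k$, and a unit vector $z_0$ orthogonal to all of them. Let $\psi_j=(1,z_j)/\sqrt2$.

*The MDP.* The actions are $0,\dots,N$. At the initial state, action $j$ has feature $\psi_j$, costs nothing, and leads to state $j$. At state $j$, action $N$ has feature $\psi_j$, and every other action has feature $0$. The second-stage cost is $\mu(\langle\varphi(x),\theta_\star\rangle)$, where $\theta_\star=\sqrt2(u+\eta)(0,z_0)$.

Suppose that $\langle\psi_j,\theta\rangle\le0$ for all $j$. Then the backup of the second-stage function with parameter $\theta$ is the first-stage function with the same parameter. In particular, $q^\star$ has parameter $\theta_\star$ at both stages, and the optimal value is $\mu(u+\eta)\le1/4$.

*The classes.* For $k=1,\dots,N$, let $f^k$ have parameters
$$\theta_1^k=\sqrt2\,(u+\eta,\,-\eta z_k),\qquad\theta_2^k=\tfrac S{\sqrt2}(-1,z_k).$$
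Both have norm at most $S$. Their scores at $\psi_j$ are, respectively,
$$u+\eta(1-\langle z_j,z_k\rangle)\qquad\text{and}\qquad-\tfrac S2(1-\langle z_j,z_k\rangle),$$
and these lie in $[-S,0]$. Take $\mathcal F=\{q^\star,f^1,\dots,f^N\}$ and $\mathcal G=\mathcal F\cup\mathcal T\mathcal F$. All the assumptions hold.

*The run.* Candidate $f^k$ predicts the value $\mu(u)$, which is strictly below the optimal value. Its greedy policy first plays $k$. At state $k$ all its scores are zero, so it then plays action $0$. Such an episode has regret at least $\mu(0)-1/4\ge1/4$.

We show by induction that $\ell$-GOLF follows one of the $f^k$ in every episode $t\le\min\{n,N,1/(2\tau)\}$. Choose an index $k$ that was not followed before episode $t$.

At stage 2, $f^k$ has predicted every observed cost exactly. At stage 1, every past action is some $j\notin\{0,k\}$. The response $y$ and the prediction $p$ of $f^k$ at that action satisfy
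$$y\le\mu(u)< p\le\tau.$$
Each of the listed losses is minimised at $p=y$, and satisfies $\ell(y,p)-\ell(y,y)\le2p$ when $y\le p\le1/4$. So the cumulative excess loss of $f^k$ has never exceeded $2\tau(t-1)\le1$.

Thus $f^k$ is still in the confidence set, whether or not the sets are nested, and it is preferred to $q^\star$. This completes the induction, and both bounds follow. ∎

If ties between actions are instead broken uniformly at random, action $N$ is avoided at stage 2 throughout these episodes with probability at least $(1-1/(N+1))^N\ge1/e$. The bounds then hold in expectation, divided by $e$.

### E.2 Proof of Proposition 5

Put $r=T-1$ and $N=\lceil e^T\rceil$. In dimension $O(T^3)$, choose unit vectors $z_1,\dots,z_N$ with pairwise inner products at most $1/r$ in absolute value. Give arm $j$ the feature $(1,z_j)/\sqrt2$. Instance $k$ has Bernoulli costs with parameter $\theta_k=\sqrt2\,r(1,-z_k)$, whose norm is $2r\le S$.

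Arm $k$ has mean cost $1/2$. Every other arm has a score in $[T-2,T]\subset U$, and so returns cost zero with probability at most $e^{2-T}$.

Draw $k$ uniformly, and let $m=\min\{n,\lfloor e^T/36\rfloor\}$. Until it first sees a zero cost, the algorithm plays the arms it would play if every cost were one. Those arms are independent of $k$. The probability of seeing a zero in the first $m$ rounds is therefore at most
$$m\big(1/N+e^{2-T}\big)\le9me^{-T}\le\tfrac14 .$$
So the expected cost of those rounds is at least $3m/4$, against $m/2$ for the best arm. Later rounds add nonnegative regret, and hence some instance has $\mathbb ER_n\ge m/4$. ∎
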